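# On the termination of Gomory's mixed integer method with restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a rational polytope in $\mathbb R^{m+n}$, and consider maximizing an arbitrary rational linear function over $P\cap(\mathbb Z^m\times\mathbb R^n)$. We study Gomory's mixed integer method with three freedoms. Ties among optimal solutions are broken by an integral vector. The source row is an integral combination of rows of the optimal tableau. The method may restart, replacing all its cuts by the objective bound that they prove. We show that on a feasible instance this method can terminate if and only if the inequality expressing the optimal value has finite split rank. In that case random choices lead to termination in finite expected time, whichever optimal bases are used. After a standard perturbation of the objective, we obtain a finite algorithm for every bounded rational mixed integer linear program that uses only restarts and Gomory mixed integer cuts from optimal tableaus. We give no explicit bound on the number of iterations.

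## 1 Introduction

In 1960 Gomory [12] proposed to solve a mixed integer linear program by repeating two operations: solve the linear relaxation, and add a cut read from a row of the optimal tableau. He proved that the method is finite when the objective is required to take integer values. This excludes most problems in which the continuous variables carry a cost. We ask what such cuts can do for an arbitrary objective.

We first fix some notation. Let $P\subseteq\mathbb R^{m+n}$ be a nonempty polytope given by rational inequalities, and let $f(x,y)=cx+dy$ be a rational objective. A point $(x,y)$ is *$x$-integral* if $x\in\mathbb Z^m$, and $P_I$ is the convex hull of the $x$-integral points of $P$. We write "proj" for the projection onto the $x$-space and "relint" for the relative interior. If $P_I\ne\emptyset$, we set
$$\gamma:=\max_{P_I}f,\qquad F:=\operatorname{proj}\{\xi\in P_I: f(\xi)=\gamma\},\qquad P^>:=\{\xi\in P:f(\xi)>\gamma\}.$$
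A *split cut* for a polyhedron is an inequality valid for its points with $ax\le\beta$ and for its points with $ax\ge\beta+1$, where $a\in\mathbb Z^m$ and $\beta\in\mathbb Z$. An inequality has *finite split rank* if it can be derived from $P$ by finitely many successive split cuts.

There are two obstacles to termination. The first is that Gomory's cuts are split cuts, and Cook, Kannan and Schrijver [8] showed that $f\le\gamma$ may fail to have finite split rank. Del Pia determined exactly when this happens. For the family of splits, his result [10, Theorem 1] states that $f\le\gamma$ has finite split rank if and only if the following holds.

> **(S)** For every face $G$ of $F$ that meets $\operatorname{proj}P^>$, there are $a\in\mathbb Z^m$ and $\beta\in\mathbb Z$ with $\beta<ax<\beta+1$ on $\operatorname{relint}G$.

As he observed, the first obstacle is therefore absent when the optimal solution is unique.

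The second obstacle is that a derivation is not an algorithm (see [4] for this distinction). A derivation may use cuts that come from non-optimal or even infeasible bases [1], and that leave the current optimum untouched. Gomory's method sees only the constraints of an optimal basis. Owen and Mehrotra [14] showed that repeatedly cutting off the current optimum with variable disjunctions can converge to a wrong point.

Earlier algorithms avoid these obstacles in other ways. Balas, Ceria and Cornuéjols [3] treat mixed 0–1 programs with cuts obtained from auxiliary linear programs. For general integer variables, Owen and Mehrotra [14] obtain convergence in the limit by also cutting non-optimal vertices. Finite convergence is obtained with disjunctions having many terms by Jörg [13], Chen, Küçükyavuz and Sen [6], Del Pia and Weismantel [11], and Dash et al. [9]. Recently Bhardwaj and Narayanan [5, Theorem 1.7] gave an algorithm whose split cuts each remove an optimal vertex, for objectives that involve only the integer variables.

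We now describe the method that we study. It maintains a system of inequalities, initially the description of $P$. The *value* of the system is the maximum of $f$ over it. We write each inequality as $s\ge0$, where the affine function $s$ is its slack.

A *basis* consists of $m+n$ inequalities $s_j\ge0$ of the system with linearly independent linear parts. If $\bar\xi$ is its basic solution, every affine function $u$ has a unique expansion
$$u=u(\bar\xi)+\sum_j u_js_j,$$
called its *row*. For $g\in\mathbb Z^m$, the basis is *$g$-optimal* if $\bar\xi$ is feasible and, for every $j$, either $f_j<0$, or $f_j=0$ and $(gx)_j\le0$. Such a basis is found by the lexicographic simplex method. Its basic solution maximizes $gx$ among the optimal solutions.

Let $a\in\mathbb Z^m$, and suppose that $ax$ has fractional part $\rho>0$ at $\bar\xi=(\bar x,\bar y)$. Write its row as $ax=a\bar x+S^+-S^-$, where $S^+$ collects the terms with positive coefficient and $-S^-$ those with negative coefficient. The *Gomory cut* of this row is
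$$\frac{S^+}{1-\rho}+\frac{S^-}{\rho}\ge1.\tag{1}$$
This is Gomory's mixed integer cut with all slacks treated as continuous, or equivalently the intersection cut [2] from a split. The method executes *instructions* of two kinds.

- **Cut$(g,a)$**, with $g,a\in\mathbb Z^m$. Compute any $g$-optimal basis. If its basic solution is $x$-integral, return it and stop. Otherwise, if $ax$ is fractional there, add the cut (1).
- **Restart.** Let $z$ be the current value. Replace the system by the description of $P$ together with the *bound* $f\le z$.

The method also stops if the system becomes infeasible. All its inequalities are valid for $P_I$, so a returned solution is optimal. The value never increases.

A *word* is a finite sequence of instructions. It is *simple* if $g=a$ in all its Cut instructions. A *run* executes a sequence of instructions starting from $P$, with arbitrary choices among the $g$-optimal bases. A word *solves* the instance if every run whose sequence contains it, as consecutive instructions, stops at the latest at the end of that occurrence. Our main result is that, for this method, the first obstacle is the only one.

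**Theorem 1.** *Let $P$ be a rational polytope with $P_I\neq\emptyset$. The following are equivalent:*

1. *$f\le\gamma$ has finite split rank;*
2. *some run of Gomory's method with restarts stops;*
3. *some word solves the instance.*

The word in (3) depends on the instance, but it works whatever was done before it. Hence one does not need to know it.

**Corollary 2.** *Let $P$ be a rational polytope. Draw the instructions independently from a distribution that gives each instruction positive probability. If $P_I=\emptyset$, or if $f\le\gamma$ has finite split rank, the method stops after a finite expected number of instructions. Otherwise it never stops, and its values converge to $\gamma$ with probability one.*

A small perturbation of the objective removes the first obstacle as well.

**Corollary 3.** *For every $m$ there is a computable sequence of instructions, each of the form Restart or Cut$(a,a)$, with the following property. Given a rational polytope $P\subseteq\mathbb R^{m+n}$ and a rational objective $cx+dy$, one can compute in polynomial time a vector $c'$ such that every run of this sequence with objective $c'x+dy$ stops. The run returns an optimal solution of the original problem, or finds that $P_I=\emptyset$. If all optimal solutions have the same $x$, one can take $c'=c$.*

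To our knowledge, this is the first finite algorithm for bounded programs with general integer variables and an arbitrary objective whose cuts are all Gomory mixed integer cuts from optimal tableaus. The results concern termination, not efficiency. Restarts are essential to our proofs, and we do not know whether they can be avoided.

Several ideas come from earlier work. Eliminating one level of the objective at a time goes back to Gomory, and the algorithm of [5] also returns to $P$ and an objective bound after each level. In those settings the levels are integers. Here they form a continuum, and eliminating one level may give an arbitrarily small gain. We show that a suitable Chvátal derivation [7] for one level, executed on the tableau after a restart, gives a uniform gain at all nearby levels. This yields convergence. To reach $\gamma$ exactly, we use a recursion on the faces of $F$ modelled on the proof of [10, Theorem 1], and we arrange that each inequality it needs is the Gomory cut of an optimal basis.

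Theorem 1 is proved in Section 2 and the corollaries in Section 3. We use the following conventions. The range of $f$ on $P$ is $[z_{\min},z_{\max}]$, and
$$K(z):=\operatorname{proj}\{\xi\in P:f(\xi)=z\}.$$
An *integral function* is an affine function of $x$ whose coefficients and constant term are integers. In an instruction it stands for its linear part. Statements about the effect of a word apply unless the method stops earlier.

## 2 Main result

If an integral function $u$ has row $u=\rho+S^+-S^-$ with $0<\rho<1$, its Gomory cut can be written in either of the equivalent forms
$$u\le\frac{S^+}{1-\rho},\qquad\qquad u\ge1-\frac{S^-}{\rho}.\tag{2}$$
On the cone of the basis, the first form clearly holds when $u\le0$ and the second when $u\ge1$. Thus it is a split cut.

**Observation 1.** *Suppose that the system is feasible and contains the bound $f\le z$, and that some point with $f>z$ satisfies all its other inequalities. Then the value is $z$. For an integral function $g$, every $g$-optimal basis contains the bound, and the row of $g$ is*
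$$g=V+\alpha(z-f)-\sum_j\lambda_js_j,\qquad\lambda_j\ge0.\tag{3}$$
*Here $V$ is the maximum of $g$ over the optimal solutions, and the sum runs over the other inequalities of the basis. The required point exists if $z<z_{\max}$ and some point of $P$ with $f=z$ satisfies all cuts strictly.*

*Proof.* The value is $z$ by convexity. The inequalities of an optimal basis imply $f\le z$, so the bound is one of them. Then $f_j=0$ for all the others, which gives (3). For the last statement, move the given point slightly towards a maximizer of $f$ on $P$. ∎

Let $K\subseteq\mathbb R^m$ be a polytope, not necessarily rational. Integral functions $v_1,\dots,v_k$ form a *Chvátal sequence* for $K$ if, for every $i$, we have $v_i<1$ on $\{x\in K:v_1\le0,\dots,v_{i-1}\le0\}$. The sequence *refutes* $K$ if no point of $K$ satisfies all the inequalities $v_i\le0$. The next lemma is Chvátal's theorem [7], with an extra property supplied by the usual rotation argument (see [15]).

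**Lemma 2.** *(i) If $K\cap\mathbb Z^m=\emptyset$, some Chvátal sequence refutes $K$.*

*(ii) Let $u$ be an integral function with $u\le0$ on $K\cap\mathbb Z^m$, and let $\theta<1$. Then there is a Chvátal sequence for $K$ that ends with $u$ and whose other members are negative on $K\cap\{u\le\theta\}$.*

*Proof.* We first prove (ii) assuming that every section $K\cap\{u=j\}$, $j=1,2,\dots$, has a refutation. Suppose that the sequence built so far defines a polytope on which $u\le j$. Initially this holds for a large integer $j\geq 1$.

Let $w_1,\dots,w_r$ refute $K\cap\{u=j\}$. Append successively the functions $w_i+N_i(u-j)$, with $N_i$ a large integer. At the vertices of the current polytope with $u=j$, this function equals $w_i$, which is less than $1$ there. For large $N_i$ it is less than $1$ at the other vertices too, and it is negative on $K\cap\{u\le\theta\}$. After these steps $u<j$ on the current polytope, so we may append $u-(j-1)$. Repeat until $u$ has been appended.

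We prove (i) by induction on $\dim K$. The empty set needs no function. A single point $w$ with $w_i\notin\mathbb Z$ is refuted by $x_i-\lfloor w_i\rfloor$. Otherwise choose an integral function $u$ that is positive and not constant on $K$. Its sections have smaller dimension, so the construction above applies and refutes $K$. Finally, (i) justifies the assumption made for (ii). ∎

**Lemma 3.** *(i) If $K(z)\cap\mathbb Z^m=\emptyset$, there is a simple word that, started at value $z$, leads to a smaller value.*

*(ii) If $P_I\ne\emptyset$, there is a simple word that, started at value $\gamma$, makes the method stop.*

*Proof.* Suppose that the value is $z$, and that an integral function $v$ is less than $1$ on the optimal solutions. After Cut$(v,v)$, all points of the system with $f=z$ satisfy $v\le0$. Indeed, if this did not hold before, then $0<v(\bar\xi)<1$. The sum $S^+$ involves only slacks with $f_j<0$, and these vanish at the optimal solutions. So (2) gives $v\le 0$ there.

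For (i), execute in this way a refutation of $K(z)$. For (ii), note that $F=\operatorname{conv}(K(\gamma)\cap\mathbb Z^m)$. Describe $F$ by finitely many integral inequalities, and execute a Chvátal sequence for each. The optimal solutions then project exactly onto $F$. Finish with Cut$(g,g)$, where $g$ has a unique maximizer on $F$. ∎

Lemma 3(i) gives no control on the decrease. The next lemma provides it: after a restart, the cuts have a special form with uniformly bounded coefficients.

**Lemma 4.** *Let $z^*\in[z_{\min},z_{\max}]$ and $K:=K(z^*)$. Let $u_1,\dots,u_r$ be integral functions that are nonpositive on $K\cap\mathbb Z^m$. Let $w^1,\dots,w^r\in K$ satisfy $u_i(w^i)<1$, and $u_j(w^i)<0$ for $j\ne i$.*

*Then there are a simple word, a positive integer $M$, a number $\eta>0$, and a finite set $\mathcal A$ of integral functions negative on $K\cap\{u_1\le0,\dots,u_r\le0\}$, with the following property. Suppose that the value $z$ satisfies $z<z_{\max}$ and $|z-z^*|\le\eta$. Suppose also that, for every $i$, some point of $K(z)$ within distance $\eta$ of $w^i$ has $u_i>0$. Then after the word the system consists of the description of $P$, the bound $f\le z$, and the cuts*
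$$v\le M_v(z-f),\qquad v\in\mathcal A\cup\{u_1,\dots,u_r\},$$
*for some numbers $0\le M_v\le M$.*

*Proof.* Apply Lemma 2(ii) to each $u_i$, with $\theta=\max\{0,u_i(w^i)\}$, and concatenate the sequences. Delete each member, other than the $u_i$, that is nonpositive on the polytope defined by its predecessors. Let $v_1,\dots,v_k$ be the resulting Chvátal sequence, and let $\mathcal A$ consist of its members other than the $u_i$. The word is Restart, Cut$(v_1,v_1)$, …, Cut$(v_k,v_k)$.

For small $\eta$ and some $\delta>0$, the following hold for every $h$ and every $z$ as in the statement.

(a) $v_h\le1-\delta$ on $K(z)\cap\{v_j\le0,\ j<h\}$.

(b) $K(z)$ has a point with $v_h>0$ and $v_j<0$ for all $j<h$.

Property (a) follows by compactness. For (b), note that all predecessors of $u_i$ are negative at $w^i$. So if $v_h=u_i$, (b) follows from the hypothesis. Suppose instead that $v_h\in\mathcal A$ comes from the sequence for $u_i$. As it was not deleted, $K$ has a point with $v_h>0$ and $v_j\le0$ for $j<h$. Moving this point slightly towards $w^i$ makes all these inequalities strict. Now (b) follows, because the distance from any point of $K$ to $K(z)$ tends to zero as $z\to z^*$ in $[z_{\min},z_{\max}]$.

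Assume that the first $h-1$ cuts have the stated form. By (b), Observation 1 applies, so $v_h$ has a row of the form (3). By (a) and (b), $0<V\le1-\delta$. By (2), the cut is $v_h\le M_{v_h}(z-f)$ with
$$M_{v_h}=\frac{\max\{\alpha,0\}}{1-V}\le\frac{|\alpha|}{\delta}.$$

It remains to bound $\alpha$. In (3), substitute $M_{v_j}(z-f)-v_j$ for the slack of each cut in the basis. This expands the linear part of $v_h$ in linearly independent vectors taken from a fixed finite set: the linear parts of $f$, of the $v_j$, and of the inequalities of $P$. So its coefficients take only finitely many values. Up to sign, these coefficients are the $\lambda_j$ and $\alpha-\sum\lambda_jM_{v_j}$, where the sum runs over the cuts in the basis. Hence $|\alpha|\le C(1+\sum_{j<h}M_{v_j})$, with $C$ independent of $z$ and of the bases. Induction on $h$ gives $M$. ∎

We call the cuts with $v\in\mathcal A$ *auxiliary*.

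**Lemma 5.** *If $P_I=\emptyset$, a simple word solves the instance. If $P_I\neq\emptyset$, then for every $\delta>0$ there is a simple word that, started at any value, leads to a value smaller than $\gamma+\delta$.*

*Proof.* Let $J:=[z_{\min},z_{\max}]$ in the first case and $J:=[\gamma+\delta,z_{\max}]$ in the second. We may assume $J\ne\emptyset$. By Lemma 3(i), a first word ensures that the value is smaller than $z_{\max}$.

Let $z^*\in J$, and let $w$ be a vertex of $K(z^*)$. This polytope has no integral point, so $w_i\notin\mathbb Z$ for some $i$. The normal cone at $w$ is full-dimensional. Hence there is $a\in\mathbb Z^m$ such that both $ax$ and $ax+x_i$ are minimized over $K(z^*)$ at $w$, and one of the two minima is fractional. Subtracting its integer part gives an integral function $u$ with $u\ge u(w)$ on $K(z^*)$ and $0<u(w)<1$.

Apply Lemma 4 to $u$ and $w$. Choose an open interval $I\ni z^*$ so short that:

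- the hypotheses on $z$ in that lemma hold for all possible values $z<z_{\max}$ in $I$;
- $u\ge u(w)/2$ at all points of $P$ with $f\in I$;
- the length of $I$ is less than $u(w)/(2M)$.

Started at a value $z\in I$, the word of Lemma 4 produces a cut $u\le M_u(z-f)$ that excludes all points with $f\in I$. So the value falls below $I$.

Cover $J$ by finitely many such intervals, say $k$. Concatenate their words, and repeat the result $k$ times. If a pass starts at a value in one of the intervals, it ends below that interval, since values never increase. So after $k$ passes the value is below $J$, or the system is infeasible. ∎

We turn to exact termination. For the next three statements, assume that $P_I\ne\emptyset$ and $\gamma<z_{\max}$. Put $t:=f-\gamma$, and write the value at a restart as $\gamma+\varepsilon$, so that the bound reads $t\le\varepsilon$. The constants in $O(\varepsilon)$ will not depend on $\varepsilon$ or on the choices of bases.

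For $x\in\operatorname{proj}P$, let
$$H(x):=\max\{t(x,y):(x,y)\in P\}.$$
The function $H$ is the minimum of a finite set $\mathcal H$ of rational affine functions of $x$, and $t\le\ell$ on $P$ for every $\ell\in\mathcal H$. We have $H\ge0$ on $F$, and over each $x\in F$ the function $t$ takes all values in $[0,H(x)]$. In particular, if $\ell\in\mathcal H$ vanishes at a relative interior point of a face of $F$, then it vanishes on that face.

We call a face of $F$ *clean* if $H=0$ on it, that is, if it does not meet $\operatorname{proj}P^>$.

**Observation 6.** *If an affine function $u$ of $x$ is positive on $P^>$, then for some $\mu>0$ the inequality $t\le\mu u$ is valid for $P$ and tight at a point of $P^>$.*

*Proof.* Let $\mu$ be the maximum of $t/u$ over the vertices of $P$ in $P^>$, attained at $\xi^1$. A vertex with $t>\mu u$ would have $t\le0$, and hence $u<0$. The segment from it to $\xi^1$ would then contain a point with $u=0$ and $t>0$, a contradiction. ∎

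The next lemma is the tableau counterpart of [10, Lemma 4].

**Lemma 7.** *If $F$ is clean, there is a simple word that leads from value $\gamma+\varepsilon$ to value $\gamma$, for all sufficiently small $\varepsilon>0$.*

*Proof.* Some $\ell\in\mathcal H$ vanishes on $F$. A positive multiple $u$ of $\ell$ is an integral function, and it is positive on $P^>$. Take $\mu$ from Observation 6. Let $\sigma\subseteq P$ be a segment from a point $\xi^0$ over $F$ with $t=0$ to a point of $P^>$ with $t=\mu u$.

Apply Lemma 4 with $z^*=\gamma$ to $u$ and $\operatorname{proj}\xi^0$. The required points with $u>0$ lie on $\sigma$. We obtain a cut
$$s_1:=M_u(\varepsilon-t)-u\ge0,$$
together with auxiliary cuts that hold strictly near $\xi^0$. Then we execute Cut$(u,u)$.

If $M_u=0$, the value is already $\gamma$. If $t$ and $\mu u$ are the same function, the row of $u$ in an optimal basis has $S^+=0$, and we obtain $u\le0$. So assume that neither holds. Then $1,u,t$ are linearly independent.

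The inequalities $t\le\mu u$ and $s_1\ge0$ imply $t\le\mu\rho$, where
$$\rho:=\frac{M_u\varepsilon}{1+\mu M_u}.$$
Equality holds at a point $\xi^*\in\operatorname{relint}\sigma$, at which the bound and the auxiliary cuts are strict. So $\xi^*$ is optimal. In any optimal basis we therefore have
$$\mu\rho-t=\lambda s_1+s,$$
where $s$ is a nonnegative combination of slacks of the basis other than $s_1$, and $\lambda=0$ if $s_1$ is not in the basis.

The function $s$ is an affine function of $(u,t)$. It is nonnegative on $\sigma$ near $\xi^*$ and zero at $\xi^*$, so it is a multiple of $\mu u-t$. Comparing coefficients gives $s=(\mu u-t)/(1+\mu M_u)$ and $\lambda>0$. Thus the row of $u$ is
$$u=\rho+M_us-\frac{s_1}{1+\mu M_u}.$$
By (2), the cut is $u\le M_us/(1-\rho)$, which simplifies to $t\le(\varepsilon-1/M_u)u$. For $\varepsilon<1/M$ the coefficient is negative. Together with $t\le\mu u$, this gives $t\le0$. ∎

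**Lemma 8.** *Suppose that the system contains the bound $t\le\varepsilon$. Let $p$ be an integral function that vanishes at some integral point of $F$, and let $k$ be a positive integer. Let $V$ be the minimum of $p$ over the points of the system with $t=\varepsilon$. Assume that $0<kV<1$. Assume also that, for some $\lambda>1$, a point with $(p,t)=\lambda(V,\varepsilon)$ satisfies all inequalities except the bound. Then Cut$(-p,kp)$ adds the cut $t\le k\varepsilon p$.*

*Proof.* By Observation 1, the row of $p$ is $p=V+\alpha(\varepsilon-t)+s$, where $s$ is a nonnegative combination of the other slacks. As an affine function of $(p,t)$, $s$ vanishes at $(V,\varepsilon)$. It is nonnegative at $\lambda(V,\varepsilon)$, and also at $(0,0)$ by validity for $P_I$. So it vanishes at $(0,0)$, which gives $\alpha=-V/\varepsilon$.

The row of $kp$ thus has $\rho=kV$ and $S^-=kV(\varepsilon-t)/\varepsilon$. By (2), the cut is $kp\ge t/\varepsilon$. ∎

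We can now prove the main result.

**Theorem 1.** *Let $P$ be a rational polytope with $P_I\neq\emptyset$. The following are equivalent: (1) $f\le\gamma$ has finite split rank; (2) some run of Gomory's method with restarts stops; (3) some word solves the instance.*

*Proof.* The third statement implies the second. The second implies the first, because every cut is a split cut, a restart only enlarges the relaxation, and the final value is $\gamma$.

Assume the first statement. Then (S) holds by [10, Theorem 1]. By Lemmas 5 and 3(ii), it suffices to find one word that leads from value $\gamma+\varepsilon$ to value $\gamma$ for all sufficiently small $\varepsilon>0$. We may assume $\gamma<z_{\max}$ and, by Lemma 7, that $F$ is not clean. Then $H>0$ on $\operatorname{relint}F$ by concavity. In particular, $t$ is not a function of $x$ alone.

*The tree.* We construct a binary tree whose nodes are nonempty faces $G$ of $F$. Each node has an integral function $p_G\ge0$ on $F$ whose zero set in $F$ is $G$. The root is $F$, with $p_F=0$. A clean node is a leaf.

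If $G$ is not clean, (S) gives an integral function $a_G$ with $0<a_G<1$ on $\operatorname{relint}G$. Since $G$ is integral, $a_G$ takes exactly the values $0$ and $1$ at its vertices. The children of $G$ are the proper faces $G_0:=G\cap\{a_G=0\}$ and $G_1:=G\cap\{a_G=1\}$, with
$$p_{G_0}:=a_G+N_Gp_G,\qquad p_{G_1}:=1-a_G+2N_Gp_G.$$
We choose the integer $N_G\ge2$ so large that:

- $p_{G_0}\ge 3p_G$ and $p_{G_1}\ge3p_G$ on $F$;
- if $G\ne F$, the points $\big(\frac13,\frac1{6N_G}\big)$ and $\big(\frac13,\frac1{2N_G}\big)$ are interior to the image of $F$ under $(a_G,p_G)$.

The first condition can be checked at the vertices of $F$. The second can be met because the image contains $[0,1]\times\{0\}$ and a point with positive second coordinate.

The tree is finite, and its leaves are pairwise disjoint proper faces of $F$. Set $k_{G_0}:=2$ and $k_{G_1}:=1$. The *node cut* of a node $G\ne F$ is
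$$t\le k_G\,\varepsilon\,p_G .$$

*The leaves.* For each leaf $G$, fix $x^G\in\operatorname{relint}G$ and a point $\xi^G\in P$ over it with $t=0$. The leaf is *of the first kind* if $p_G>0$ on $P^>$, and *of the second kind* otherwise.

Let $G$ be of the second kind, and write $p=p_G$. As $\operatorname{proj}P^>$ is convex and contains $\operatorname{relint}F$, it contains a point $x^1$ with $p(x^1)=0$. Take $x^2\in F\setminus G$. The regions of linearity of $H$ subdivide the triangle with vertices $x^G,x^1,x^2$. Consider a two-dimensional region containing an initial piece of the side from $x^G$ to $x^1$. On it $H$ equals some $\ell\in\mathcal H$, and $\ell$ vanishes on $G$.

Lifting a triangle of this region gives a triangle $\Pi\subseteq P$, with $\xi^G$ as a vertex, on which $t=\ell$. At its vertices, $(p,\ell)$ takes values $(0,0)$, $(0,\ell_1)$ and $(p_2,\ell_2)$, where $\ell_1,p_2>0$. Choose a rational $\theta>0$ so small that $\theta\ell_2<p_2$ and
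$$b_G:=p-\theta\ell$$
is positive on $F\setminus G$. For small $\varepsilon$, $\operatorname{relint}\Pi$ contains a point $\xi_\varepsilon$ with $b_G=0$ and $t=\ell=\varepsilon$, at distance $O(\varepsilon)$ from $\xi^G$.

*The first part of the word.* Apply Lemma 4 with $z^*=\gamma$, using one function for each leaf $G$ of the second kind. This function is $-b_G$, multiplied by a positive integer to make it integral, and its point is $x^G$. The hypotheses hold because the leaves are disjoint, and because $b_G=-\theta t$ on the side of $\Pi$ where $p_G=0$. If there is no such leaf, we just restart.

The system now consists of $P$, the bound, auxiliary cuts whose functions are negative on $F$, and one cut
$$s_G:=b_G+M_G(\varepsilon-t)\ge0,\qquad 0\le M_G\le M,\tag{4}$$
for each leaf of the second kind. Put $\kappa:=1/M$. For each such leaf, write $\ell-\kappa b_G=\mu_Gq_G$, with $\mu_G>0$ and $q_G$ an integral function.

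*The second part of the word.* We treat the nodes recursively: first the subtree of $G_0$, then that of $G_1$, then $G$. We will show by induction that the following cuts are added. At a leaf of the second kind, the instruction Cut$(-p_G,q_G)$ adds
$$t\le\kappa b_G+\varepsilon q_G.\tag{5}$$
At an inner node, the instruction Cut$(-p_G,a_G)$ adds
$$t\le2N_G\,\varepsilon\,p_G.\tag{6}$$
At every node $G\ne F$, the treatment ends with Cut$(-p_G,k_Gp_G)$, which adds the node cut. None of these instructions depends on $\varepsilon$. At the root, (6) reads $t\le0$, which completes the proof.

When $G$ is treated, call a cut *foreign* if it is already present and is neither the cut (4) of $G$ nor the node cut of a child of $G$.

**Claim 1.** *Let $\bar x$ and $\tau$ be as in one of the following cases:*

- *$G$ is a leaf, $\bar x=x^G$, and $\tau=\frac54$;*
- *$G\ne F$ is an inner node, $\bar x\in\operatorname{relint}F$, $a_G(\bar x)=\frac13$, $p_G(\bar x)\in\{\frac1{6N_G},\frac1{2N_G}\}$, and $\tau=\frac54$;*
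- *$G=F$, $\bar x\in\operatorname{relint}F$, $a_G(\bar x)=\frac13$, and $\tau=\frac56$.*

*For small $\varepsilon$, all foreign cuts hold strictly when $x$ is in a fixed neighborhood of $\bar x$ and $0\le t\le\tau\varepsilon$.*

*Proof of claim.* The functions of the auxiliary cuts are negative at $\bar x$. Also $b_{G'}(\bar x)>0$ for every leaf $G'\ne G$ of the second kind. This settles the auxiliary cuts and the cuts (4) and (5). Every other foreign cut has the form $t\le k\varepsilon p_{G'}$, where $G'$ has already been treated and $k\in\{k_{G'},2N_{G'}\}$. It suffices to show that $kp_{G'}(\bar x)>\tau$.

Suppose first that $G'$ is not a descendant of $G$. Then $G'$ is in the subtree of a first child $E_0$ whose sibling $E_1$ contains $G$, and $p_{E_0}=1$ on $G$. Write $\bar x$ as a convex combination of vertices of $F$. The total weight on vertices outside $G$ is at most $p_G(\bar x)\le\frac14$, so $p_{E_0}(\bar x)\ge\frac34$. Hence $kp_{G'}(\bar x)\ge2p_{E_0}(\bar x)\ge\frac32$.

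Suppose now that $G'$ is in the subtree of a child $G_i$ of $G$. As the cut is not the node cut of $G_i$, we have $kp_{G'}(\bar x)\ge3p_{G_i}(\bar x)$. This is at least $\frac32$ if $G\ne F$, and at least $1$ if $G=F$. ⋄

**Claim 2.** *The treatment of a leaf $G$ adds the stated cuts.*

*Proof of claim.* We drop the subscript from $p_G,b_G,q_G$. If $G$ is of the first kind, Observation 6 gives a valid inequality $t\le\mu p$ that is tight on a segment from $\xi^G$ to a point of $P^>$. By Claim 1, the points of this segment with $t\le\frac54\varepsilon$ satisfy all cuts. So Lemma 8 applies with $V=\varepsilon/\mu$.

Let $G$ be of the second kind. At points of the system with $t=\varepsilon$, we have $b\ge0$ by (4), and $\ell\ge\varepsilon$. Hence $p\ge\theta\varepsilon$ there, with equality at $\xi_\varepsilon$. By Claim 1, the foreign cuts are strict on $\Pi$ near $\xi_\varepsilon$. This part of $\Pi$ contains points with $t=\varepsilon$ and $b>0$, so Observation 1 applies. For every $(-p)$-optimal basis it gives
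$$p=\theta\varepsilon+\alpha(\varepsilon-t)+\lambda s_G+s,$$
where $s$ is a nonnegative combination of the remaining slacks of the basis, and $\lambda=0$ if (4) is not in the basis.

The function $s$ is an affine function of $(b,\ell,t)$. It is nonnegative on $\Pi$ near $\xi_\varepsilon$ and zero at $\xi_\varepsilon$. So it vanishes on the plane $t=\ell$ and is a multiple of $\ell-t$. The functions $1,b,\ell,t$ are linearly independent, and comparing coefficients gives $\lambda=1$ and $s=\theta(\ell-t)$. Thus the row of $q$ is given by
$$\mu_Gq=\varepsilon+\frac s\theta-\kappa s_G-(1-\kappa M_G)(\varepsilon-t).$$
Since $\kappa M_G\le1$, this row has $\rho=\varepsilon/\mu_G$ and $S^-=(\kappa b+\varepsilon-t)/\mu_G$. By (2), its cut is (5), which can also be written as
$$t\le(1-\rho)\kappa b+\rho\ell.\tag{7}$$

We now check the hypotheses of Lemma 8. Start from a point of $P$ over $F\setminus G$ with $t=0$, and move it slightly towards $P^>$. This gives a fixed point of $P$ with $0<t<\kappa b$. The segment from $\xi^G$ to it satisfies (7), and its point with $t=\varepsilon$ satisfies all other inequalities as well. Hence $\theta\varepsilon\le V=O(\varepsilon)$.

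Let $\xi$ attain the minimum $V$, and let $e$ be the value of $(b,\ell,t)$ at $\xi$. At $\xi$ we have $b\ge0$, $\ell\ge\varepsilon$ and $b+\theta\ell=V$, so $\|e\|=O(\varepsilon)$. Then (7) gives $\kappa b(\xi)\ge\varepsilon-O(\varepsilon^2)>0$.

The image of $P$ under $(b,\ell,t)$ is a fixed polytope containing the origin. So it coincides with a cone in a ball of some radius $r>0$ about the origin, and some $\xi'\in P$ has image $re/\|e\|$. For $\lambda'>1$ close to $1$, the segment from $\xi^G$ to $\xi'$ contains a point with image $\lambda' e$, at distance $O(\varepsilon)$ from $\xi^G$. This point satisfies (7) by homogeneity, (4) because $b(\xi)>0$, and the foreign cuts by Claim 1. So Lemma 8 gives the node cut. ⋄

**Claim 3.** *The treatment of an inner node $G$ adds the stated cuts.*

*Proof of claim.* We drop the subscript from $a_G,p_G,N_G$. The node cuts of the children have slacks
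$$s_0=2\varepsilon(a+Np)-t,\qquad s_1=\varepsilon(1-a+2Np)-t.$$
We show that both are in every $(-p)$-optimal basis. Recall that $H>0$ on $\operatorname{relint}F$. So, for small $\varepsilon$, $P$ has points with every $t\in[0,2\varepsilon]$ over a neighborhood in $F$ of any fixed $\bar x\in\operatorname{relint}F$.

Suppose first that $G\ne F$. When $t=\varepsilon$, the two cuts imply $p\ge\frac1{6N}$. By Claim 1, equality is attained at a point with
$$(a,p,t)=e:=\Big(\frac13,\frac1{6N},\varepsilon\Big).$$
A point with $(a,p,t)=(\frac13,\frac1{2N},\varepsilon)$ over $\operatorname{relint}F$ satisfies all cuts strictly. So Observation 1 gives
$$p=\frac1{6N}+\alpha(\varepsilon-t)+\lambda_0s_0+\lambda_1s_1+s,$$
where $s$ is a nonnegative combination of the remaining slacks. The function $s$ is an affine function of $(a,p,t)$ that vanishes at $e$. By Claim 1 and the choice of $N$, it is nonnegative on a neighborhood of $e$ in $\mathbb R^3$. Thus $s=0$. Comparing the coefficients of $a$ and $p$ gives $\lambda_1=2\lambda_0>0$.

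If $G=F$, the two cuts imply $t\le\frac23\varepsilon$, and by Claim 1 equality is attained with $a=\frac13$. The objective row has the form $\frac23\varepsilon-t=\lambda_0s_0+\lambda_1s_1+s$. The same argument in the $(a,t)$-plane gives $s=0$ and $\lambda_1=2\lambda_0>0$.

In both cases the row of $a$ is therefore
$$a=\frac13+\frac{s_0-s_1}{3\varepsilon}.$$
By (2), its cut is $a\le s_0/(2\varepsilon)$, which is (6).

Finally, let $G\ne F$. The cut (6) gives $p\ge\frac1{2N}$ when $t=\varepsilon$. At the point with $(a,p,t)=(\frac13,\frac1{2N},\varepsilon)$ used above, (6) is tight and all other cuts are strict. Moving within $\operatorname{relint}F$, we can multiply $p$ and $t$ by a common factor slightly larger than $1$. So Lemma 8 applies with $V=\frac1{2N}<\frac1{k_G}$, and it gives the node cut. ⋄

There are finitely many nodes, so all the claims hold simultaneously for every sufficiently small $\varepsilon>0$. The last cut is $t\le0$. ∎

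## 3 Corollaries

*Proof of Corollary 2.* Fix a word, and divide the random sequence into consecutive blocks of its length. The blocks are independent, and each equals the word with the same positive probability. So the word occurs after a finite expected number of instructions.

If $P_I=\emptyset$, apply this to the word of Lemma 5. If $f\le\gamma$ has finite split rank, apply it to the word of Theorem 1. In the remaining case, no run stops, by Theorem 1. With probability one, the words of Lemma 5 for $\delta=1,\frac12,\frac13,\dots$ all occur. The values never increase and are at least $\gamma$, so they converge to $\gamma$. ∎

*Proof of Corollary 3.* Take the concatenation of all simple words, in a computable order. If $P_I=\emptyset$, the method stops by Lemma 5, for any objective.

Suppose that all optimal solutions have the same $x$. Then $F$ is a single integral point. Since $P^>$ contains no $x$-integral point, $F$ does not meet $\operatorname{proj}P^>$. The simple words of Lemmas 5, 7 and 3(ii), in this order, solve the instance. When $\gamma=z_{\max}$, the last of them suffices. So the method stops with $c'=c$.

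In general, every vertex of $P_I$ is a vertex of a fiber of $P$ over an integral $x$. By Cramer's rule, we can therefore compute in polynomial time positive integers $U$ and $\Delta$ with two properties: $\|x\|_\infty\le U$ on $P$, and distinct values of $f$ at vertices of $P_I$ differ by at least $1/\Delta$. Let
$$\delta:=\frac1{8U\Delta},\qquad c':=c+(\delta,\delta^2,\dots,\delta^m).$$
The perturbation changes the difference between the objective values of two vertices by at most $2U\delta/(1-\delta)<1/\Delta$. So every optimal solution for $c'x+dy$ is optimal for $cx+dy$.

Since $2U\delta/(1-\delta)<1$, the function $\sum_i\delta^ix_i$ takes distinct values at distinct integral points of $[-U,U]^m$. Hence all optimal solutions for $c'x+dy$ have the same $x$, and the previous case applies. ∎

## References

[1] K. Andersen, G. Cornuéjols, Y. Li. Split closure and intersection cuts. *Mathematical Programming* 102 (2005), 457–493.

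[2] E. Balas. Intersection cuts: a new type of cutting planes for integer programming. *Operations Research* 19 (1971), 19–39.

[3] E. Balas, S. Ceria, G. Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0–1 programs. *Mathematical Programming* 58 (1993), 295–324.

[4] A. Basu, M. Conforti, M. Di Summa, H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization. arXiv:2003.05023.

[5] A. Bhardwaj, V. Narayanan. Split cuts in fixed integer dimensions. arXiv:2611.02169, 2026.

[6] B. Chen, S. Küçükyavuz, S. Sen. Finite disjunctive programming characterizations for general mixed-integer linear programs. *Operations Research* 59 (2011), 202–210.

[7] V. Chvátal. Edmonds polytopes and a hierarchy of combinatorial problems. *Discrete Mathematics* 4 (1973), 305–337.

[8] W. Cook, R. Kannan, A. Schrijver. Chvátal closures for mixed integer programming problems. *Mathematical Programming* 47 (1990), 155–174.

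[9] S. Dash, N. B. Dobbs, O. Günlük, T. J. Nowicki, G. M. Świrszcz. Lattice-free sets, multi-branch split disjunctions, and mixed-integer programming. *Mathematical Programming* 145 (2014), 483–508.

[10] A. Del Pia. On the rank of disjunctive cuts. *Mathematics of Operations Research* 37 (2012), 372–378.

[11] A. Del Pia, R. Weismantel. On convergence in mixed integer programming. *Mathematical Programming* 135 (2012), 397–412.

[12] R. E. Gomory. An algorithm for the mixed integer problem. Report RM-2597, The RAND Corporation, 1960.

[13] M. Jörg. $k$-disjunctive cuts and a finite cutting plane algorithm for general mixed integer linear programs. Preprint, 2007.

[14] J. H. Owen, S. Mehrotra. A disjunctive cutting plane procedure for general mixed-integer linear programs. *Mathematical Programming* 89 (2001), 437–448.

[15] A. Schrijver. On cutting planes. *Annals of Discrete Mathematics* 9 (1980), 291–296.
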